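# A Bounded Convergence Theorem for the Subdifferential Calculus of Infinite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper proves fuzzy sum and multiplier rules for series of continuous functions that converge pointwise, with locally uniformly bounded partial sums, to a continuous function. No uniform lower semicontinuity, summable minorant or uniform decay of the terms is assumed. The convergence can be conditional, and the rules hold for every sufficiently long partial sum. They use Clarke subdifferentials of the terms in Banach spaces and Fréchet subdifferentials in Asplund spaces. The error is small in the weak\* topology, and hence in norm in finite dimensions. If the sum is continuously differentiable, boundedness is not needed. Examples in the plane show that, in general, neither the continuity of the sum nor boundedness can be omitted from the Fréchet rule. They also show that the terms may have to be differentiated at different points even when they are smooth and their sum is zero.

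## 1 Introduction

A fuzzy sum rule approximates a subgradient of a sum by subgradients of the summands, each computed at its own nearby point. For finitely many lower semicontinuous functions on $\mathbb R^d$, such a rule requires no qualification condition [11]. The same is true in Asplund spaces if the error is measured in the weak\* topology [7]. Norm estimates in infinite dimensions do need further conditions, which are the subject of the *decoupling approach* [3, 4, 8, 14].

Hantoute, Kruger and López [9] carried this approach over to an arbitrary collection $\{f_t\}_{t\in T}$. Their multiplier and sum rules assume forms of *uniform lower semicontinuity*. For infinite $T$, this is a real restriction even in finite dimensions. It includes the *inf-stability* of the sum $f$ on a ball $B$:
$$
\inf_B f\le\liminf_{S\uparrow T,\ |S|<\infty}\ \inf_B\sum_{t\in S}f_t. \tag{1.1}
$$
The rules for nonconvex series and integrals in [6, 16] assume an integrable minorant, which serves the same purpose. For the convex case, see [10, 18]. These assumptions prevent the partial sums from dipping far below the sum, so that a minimum of the sum can be passed on to a partial sum.

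Pointwise convergence gives no such control. The partial sums can have narrow valleys of fixed depth that move as terms are added, and then they need not have any almost stationary points. We show that the fuzzy rules survive. In $\mathbb R^d$, the result reads as follows, with $\partial$ denoting the Fréchet subdifferential.

> Let $f_n$ be continuous near $\bar x$. Suppose that, near $\bar x$, the partial sums of $\sum_n f_n$ are uniformly bounded and converge pointwise to a continuous function $f$. Let $x^*\in\partial f(\bar x)$ and $\varepsilon>0$. Then, for all sufficiently large $N$, there are $x_1,\dots,x_N\in B_\varepsilon(\bar x)$ such that
> $$\Big|\sum_{n=1}^N\big(f_n(x_n)-f_n(\bar x)\big)\Big|<\varepsilon,\qquad x^*\in\sum_{n=1}^N\partial f_n(x_n)+\varepsilon\mathbb B .$$

When $f$ is $C^1$, the boundedness assumption can be dropped. Thus, *every pointwise convergent series of $C^1$ functions on an open subset of $\mathbb R^d$ with a $C^1$ sum can be differentiated term by term in this fuzzy sense.* We have not found even this smooth statement in the literature. It is false with $x_1=\dots=x_N$.

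The conclusion holds for all large partial sums, whereas [9] provides some finite set of indices containing a given one. On the other hand, the theorems of [9] allow infinitely many extended-real-valued summands and give norm estimates in infinite dimensions, so they are not contained in ours.

It is essential that no convex hulls or weights appear. By Mazur's theorem, suitable convex combinations of the partial sums converge uniformly near $\bar x$, and this easily gives a rule with weights in $[0,1]$. See [15] for subgradients of general limits of functions. The difficulty is to have all the weights equal to one.

The proof finds a subspace $M$ with two properties, both understood along an ultrafilter. The series converges uniformly in the directions orthogonal to $M$, and sums of subgradients of remote terms approximate every vector of $M$. This resembles the Lévy–Steinitz theorem [13]. We borrow three ideas:

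- doubling of variables with a concave penalty, from Ishii and Lions [12];
- the use of a maximal function to select good points, as in Lipschitz truncation [1];
- the principle that sums of sufficiently many non-flat continua have interior points [2], of which we need a quantitative form.

Section 2 constructs $M$. Section 3 derives the sum and multiplier rules in Banach spaces, for both series and unordered sums. Section 4 contains the examples, and Section 5 concludes.

### Notation and preliminaries

We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, $\mathbb B$ and $\mathbb B^*$ for the open unit balls of a space and its dual, and $d(x,A)$ for the distance to a set. The Euclidean norm is $|\cdot|$. The *Fréchet subdifferential* $\partial g(x)$ consists of all $x^*$ with $g(x+y)\ge g(x)+\langle x^*,y\rangle+o(\|y\|)$. The Clarke–Rockafellar subdifferential is denoted by $\partial^C g(x)$.

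We use two known rules. For (i), see [11] or [4, Section 3.3]. For (ii), see [17] and [7].

**Lemma 1.1**

(i) *Let $g_1,\dots,g_m$ be lower semicontinuous near $x\in\mathbb R^d$ and finite at $x$. Let $p\in\partial(\sum_i g_i)(x)$ and $\varepsilon>0$. Then there are $x_i\in B_\varepsilon(x)$ with $|g_i(x_i)-g_i(x)|<\varepsilon$ and $p\in\sum_i\partial g_i(x_i)+\varepsilon\mathbb B$.*

(ii) *Let $X$ be a Banach space, $g_1$ be lower semicontinuous near $x$ and finite at $x$, and $g_2$ be convex and Lipschitz. If $x$ is a local minimum of $g_1+g_2$, then $0\in\partial^Cg_1(x)+\partial g_2(x)$. If, moreover, $X$ is Asplund, then for any $\varepsilon>0$ there are $x_1,x_2\in B_\varepsilon(x)$ with $|g_1(x_1)-g_1(x)|<\varepsilon$ and $0\in\partial g_1(x_1)+\partial g_2(x_2)+\varepsilon\mathbb B^*$.*

For a lower semicontinuous function $g$ on an open subset $O$ of a Euclidean space $Y$, set
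$$
J(g):=\operatorname{cl}\{(p,g(x))\mid x\in O,\ p\in\partial g(x)\}\subset Y\times\mathbb R .
$$
The product carries the norm $|p|+|a|$. We identify $p\in Y$ with $(p,0)$, so that subspaces of $Y$ are also subspaces of $Y\times\mathbb R$. If $Y=\{0\}$, then $\partial g(0)=\{0\}$.

**Lemma 1.2** *Let $g,g_1,\dots,g_m$ be lower semicontinuous on $O$.*

(i) *$J(g_1+\dots+g_m)\subset\operatorname{cl}(J(g_1)+\dots+J(g_m))$.*

(ii) *If $L\subset Y$ is a subspace and $\tilde g$ is the restriction of $g(x+\cdot)$ to an open subset of $L^\perp$, then $J(\tilde g)\subset\operatorname{cl}(J(g)+L)$.*

(iii) *If $g$ is continuous, $v\in J(g)$ and $\gamma>0$, then there is an $\varepsilon>0$ such that $d(v,J(g'))<\gamma$ for every continuous $g'$ with $|g'-g|\le\varepsilon$ on $O$.*

*Proof.* Assertion (i) follows from Lemma 1.1(i). So does (ii), by adding to $g$ the indicator function of $x+L^\perp$.

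For (iii), we may assume that $v=(p,g(x))$ with $p\in\partial g(x)$. On a small closed ball around $x$, the function $g-\langle p,\cdot\rangle+\frac\gamma2|\cdot-x|$ has $x$ as its only minimum point. If $g$ is replaced by $g'$ and $\varepsilon$ is small, the minimum is attained at an interior point as close to $x$ as we wish. Apply Lemma 1.1(i) at that point. ∎

## 2 Tails of a series

Throughout this section, $U\subset\mathbb R^d$ is nonempty and open, and $f_n:U\to\mathbb R$ are continuous. The partial sums $F_j:=f_1+\dots+f_j$, with $F_0:=0$, are uniformly bounded on compact subsets of $U$ and converge pointwise to a continuous function $f$. For $0\le i<j$, set
$$
E_j:=F_j-f,\qquad g_{ij}:=F_j-F_i=E_j-E_i,\qquad A_{ij}:=\sum_{n=i+1}^jJ(f_n).
$$
Then $A_{ij}+A_{jk}=A_{ik}$. By Lemma 1.2, if $L\subset\mathbb R^d$ is a subspace, $O$ is open in $L^\perp$ and $x+O\subset U$, then
$$
J\big(g_{ij}(x+\cdot)|_O\big)\subset\operatorname{cl}(A_{ij}+L). \tag{2.1}
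$$

To avoid repeated extraction of subsequences, we fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Limits over indices of partial sums are taken along $\mathcal U$, and "for most $j$" means "for all $j$ in a member of $\mathcal U$". With several indices, both notions are iterated, the last index varying first. Thus, "for most $(i,j)$" means "for most $i$, it is true for most $j$". This defines ultrafilters on $\mathbb N^2$ and $\mathbb N^3$. In particular, bounded families have limits, and of two complementary statements one holds for most indices.

For a subspace $L\subset\mathbb R^d$ and $v\in\mathbb R^d\times\mathbb R$, define
$$
\rho_i^L(v):=\lim_j d(v,A_{ij}+L)\in[0,+\infty],\qquad K_L:=\{v\mid\lim_i\rho_i^L(v)=0\}.
$$
The set $K_L$ records what remote blocks of the series can contribute, modulo $L$.

**Lemma 2.1**

(i) *$K_L$ is closed, $K_L+L=K_L$ and $K_L+K_L\subset K_L$.*

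(ii) *If $L\subset M$ are subspaces and $w+M\subset K_L$, then $\rho_i^L(v+2w)\le\rho_i^M(v)$ for all $v$ and all $i\ge0$. In particular, $2w+K_M\subset K_L$.*

*Proof.* The first two properties in (i) are clear. For $j>i$, we have
$$
\rho_i^L(v+w)\le d(v,A_{ij}+L)+\rho_j^L(w). \tag{2.2}
$$
Taking the limit in $j$ gives
$$
\rho_i^L(v+w)\le\rho_i^L(v)\qquad(w\in K_L), \tag{2.3}
$$
which proves (i).

For (ii), let $\gamma>\rho_i^M(v)$ and $\varepsilon>0$. Choose $j>i$ and $\mu\in M$ with $d(v+\mu,A_{ij})<\gamma$ and $\rho_j^L(w)<\varepsilon$. By (2.2), $\rho_i^L(v+\mu+w)<\gamma+\varepsilon$. Since $w-\mu\in K_L$, (2.3) gives $\rho_i^L(v+2w)<\gamma+\varepsilon$. ∎

**Definition 2.1** A subspace $M\subset\mathbb R^d$ is *regular* if, for every compact $C\subset U$,
$$
\lim_{s\downarrow0}\ \lim_j\ \sup\{|E_j(x)-E_j(x')|\mid x,x'\in C,\ x-x'\in M^\perp,\ |x-x'|\le s\}=0 .
$$

The whole space is regular. If $M$ is regular, pointwise convergence on finite nets shows that
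$$
\lim_j\max_C|E_j|=0\quad\text{for every compact }C\subset U\text{ lying in a translate of }M^\perp. \tag{2.4}
$$
By (2.4), (2.1) and Lemma 1.2(iii) applied to the zero function,
$$
0\in K_M\quad\text{for every regular }M. \tag{2.5}
$$

We are going to show that, when $L$ is not regular, $K_L$ contains a line in a new direction. The line comes from valleys that are narrow in the following sense.

**Definition 2.2** Let $L\ne\mathbb R^d$ be a subspace and $Y:=L^\perp$. Let vol be the Lebesgue measure on $Y$, normalised so that the unit ball has measure one. A point $v\in Y\times\mathbb R$ is *$\eta$-thin* for a set $A\subset\mathbb R^d\times\mathbb R$ if there is a continuous function $G$ on the closed unit ball of $Y$ such that

- (T1) $G(0)=0$ and $G\ge-\eta$;
- (T2) $\operatorname{vol}\{G\le1/\eta\}\le\eta$;
- (T3) $d(v+q,A)\le\eta$ whenever $|y|<1$, $G(y)\le1/\eta$ and $q\in\partial G(y)$.

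We denote by $\Sigma_L$ the set of all $v$ such that, for every $\eta>0$, the point $v$ is $\eta$-thin for $A_{ik}+L$ for most $(i,k)$.

**Proposition 2.1** *The set $\Sigma_L$ is closed and contained in $K_L$. For every $v\in\Sigma_L$ and $\lambda>0$, the point $v$ belongs to the convex hull of $\Sigma_L\cap\{v+\lambda\nu\mid\nu\in Y,\ |\nu|=1\}$.*

*Proof.* If $v$ is $\eta$-thin for $A$, then any $v'\in Y\times\mathbb R$ is $(\eta+|v-v'|)$-thin for $A$, with the same $G$. Hence $\Sigma_L$ is closed. By (T1), the function $G+2\eta|\cdot|^2$ attains its minimum at a point $y$ with $|y|<1$ and $G(y)\le0$. Then $-4\eta y\in\partial G(y)$, and (T3) gives $d(v,A)\le5\eta$. Hence $\Sigma_L\subset K_L$.

Fix $v\in\Sigma_L$, $\lambda>0$ and a unit vector $u\in Y$. By the separation theorem, it suffices to find a unit vector $\nu\in Y$ with $v+\lambda\nu\in\Sigma_L$ and $\langle\nu,u\rangle\ge0$.

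Let $\theta\in(0,1/8)$, and consider the cylinder
$$
\Pi:=\{y_0+su\mid y_0\in Y,\ y_0\perp u,\ |y_0|\le\theta,\ 0\le s\le1/8\}\subset B_{1/4}(0).
$$
Choose $\eta>0$ so small that
$$
\eta\le\min\Big\{\theta,\frac{\lambda\theta}8,\frac1{1+\lambda}\Big\},\qquad(2/\theta)^d\sqrt\eta\le\theta,\qquad\eta+5^d\sqrt\eta<\frac\theta3\operatorname{vol}\Pi .
$$
Let $v$ be $\eta$-thin for $A$, with a function $G$. Set $D:=\{G\le1/\eta\}$ and
$$
H(y):=\min_{|y'|\le1}\big(G(y')+\lambda|y-y'|\big).
$$
The function $H$ is $\lambda$-Lipschitz, and $-\eta\le H(y)\le\lambda|y|$.

Integrating along $u$ shows that the mean of $\langle\nabla H,u\rangle$ over $\Pi$ is at least $-8(\eta+\lambda\theta)\ge-9\lambda\theta$. Since $\langle\nabla H,u\rangle\le\lambda$, we have $\langle\nabla H,u\rangle\ge-10\lambda\theta$ on a subset of $\Pi$ of measure at least $\frac\theta3\operatorname{vol}\Pi$. By the Hardy–Littlewood maximal inequality,
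$$
\operatorname{vol}(D\cap B_s(y))\le\sqrt\eta\,\operatorname{vol}B_s(y)\quad\text{for all }s>0 \tag{2.6}
$$
holds for all $y$ outside a set of measure at most $5^d\sqrt\eta$. Hence there is a point $y\in\Pi\setminus D$ satisfying (2.6), at which $H$ is differentiable and $\langle\nabla H(y),u\rangle\ge-10\lambda\theta$.

Let $y'$ attain the minimum defining $H(y)$. Then $G(y')\le\lambda/4$, so $y'\in D$ and $y'\ne y$. Put $\ell:=|y-y'|$ and $\nu:=(y-y')/\ell$. We have $\ell\le1/4+\eta/\lambda<1/3$. The function $G(y')+\lambda|\cdot-y'|$ touches $H$ from above at $y$. Therefore $\nabla H(y)=\lambda\nu$ and $\langle\nu,u\rangle\ge-10\theta$.

The ball $\overline B_{\theta\ell}(y')$ lies in the open unit ball. Define
$$
G'(w):=\frac{G(y'+\theta\ell w)-G(y')}{\theta\ell}-\lambda\langle\nu,w\rangle\qquad(|w|\le1).
$$
The minimality of $y'$ and the inequality $|\ell\nu-z|\le\ell-\langle\nu,z\rangle+|z|^2/(2\ell)$ give $G'\ge-\lambda\theta/2$. If $G'(w)\le1/\theta$, then $G(y'+\theta\ell w)\le1+\lambda$, so $y'+\theta\ell w\in D$. By (2.6) with $s=2\ell$,
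$$
\operatorname{vol}\{G'\le1/\theta\}\le(2/\theta)^d\sqrt\eta\le\theta .
$$
Finally, $q\in\partial G'(w)$ implies $q+\lambda\nu\in\partial G(y'+\theta\ell w)$. Thus, $v+\lambda\nu$ is $(1+\lambda)\theta$-thin for $A$.

Apply this with $A=A_{ik}+L$ for most $(i,k)$, and let $\nu_\theta$ be the limit of the resulting unit vectors. Then $\langle\nu_\theta,u\rangle\ge-10\theta$, and $v+\lambda\nu_\theta$ is $(2+\lambda)\theta$-thin for $A_{ik}+L$ for most $(i,k)$. Any cluster point of $\nu_\theta$ as $\theta\downarrow0$ is the required vector. ∎

The next lemma turns this property into a line. The point of its proof is that the number of summands does not depend on the scale or on the precision.

**Lemma 2.2** *Let $n\ge1$ and $\Sigma\subset\mathbb R^n$ be closed. Suppose that every $q\in\Sigma$ belongs to the convex hull of $\{q'\in\Sigma\mid|q'-q|=\lambda\}$ for every $\lambda>0$. Then, for any $p\in\Sigma$, there are $m\in\mathbb N$ and a unit vector $e$ such that*
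$$
mp+\mathbb Re\subset\operatorname{cl}(\underbrace{\Sigma+\dots+\Sigma}_{m}).
$$

*Proof.* We may assume that $p=0$. Fix $\varepsilon>0$. For a symmetric convex body $D\supset\overline B_\varepsilon(0)$, let $\Gamma(D)$ be the path component of $0$ in $D\cap(\Sigma+\overline B_\varepsilon(0))$.

*Step 1. There is a $b\in\operatorname{bd}D$ with $\pm b\in n\operatorname{conv}\Gamma(D)$.*

If $q\in\Sigma\cap\Gamma(D)$, then $D\cap\overline B_\varepsilon(q)\subset\Gamma(D)$. Hence $\Sigma\cap\Gamma(D)$ is compact. By the hypothesis with a small $\lambda$, no extreme point of its convex hull is interior to $D$. So $0$ is a convex combination of at most $n+1$ points of $\Gamma(D)\cap\operatorname{bd}D$. If $b$ is a point with the largest weight, then $-b/n\in\operatorname{conv}\Gamma(D)$. Since $0,b\in\Gamma(D)$, the claim follows.

*Step 2. There are bodies $D$ of arbitrarily large diameter such that*
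$$
D\subset2n\operatorname{conv}\Gamma(D). \tag{2.7}
$$

Start with $D_0:=\overline B_\varepsilon(0)$. Put $D_{k+1}:=\operatorname{conv}(D_k\cup\{\pm2b_k\})$, where $b_k$ is given by Step 1 for $D_k$. The sets $\Gamma(D_k)$ increase, so each $D_k$ satisfies (2.7). If the bodies $D_k$ were uniformly bounded, they would converge in the Hausdorff metric. For large $k$, we would then have $D_{k+1}\subset D_k+\overline B_{\varepsilon/2}(0)\subset\frac32D_k$. This is impossible because $b_k\in\operatorname{bd}D_k$.

*Step 3. Under (2.7), each point of $D$ is a sum of $m$ points of $\Gamma(D)$, where $m$ depends only on $n$.*

Let $\|\cdot\|$ be the norm with unit ball $D$. Choose $c_1,\dots,c_n\in D$ maximising $|\det(c_1,\dots,c_n)|$. By Cramer's rule, the coordinates of any $w$ in this basis are at most $\|w\|$ in absolute value. Express each $\pm c_i$ using (2.7) and Carathéodory's theorem, and split the coordinates into positive and negative parts. With $N:=2n(n+1)$, we obtain points $a_1,\dots,a_N\in\Gamma(D)$ and continuous functions $s_l:\mathbb R^n\to[0,\infty)$ such that
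$$
w=\sum_{l=1}^Ns_l(w)a_l,\qquad\sum_{l=1}^Ns_l(w)\le2n^2\|w\| .
$$
Let $\gamma_l:[0,1]\to\Gamma(D)$ be a path from $0$ to $a_l$. Define
$$
\sigma_l(s):=\lfloor s\rfloor a_l+\gamma_l(s-\lfloor s\rfloor),\qquad\sigma(w):=\sum_{l=1}^N\sigma_l(s_l(w)).
$$
These maps are continuous, and $\|\sigma(w)-w\|\le2N$. Given $w_0\in D$, the map $w\mapsto w_0+w-\sigma(w)$ sends $(2N+1)D$ into itself. By Brouwer's theorem, $w_0=\sigma(w)$ for some $w$ with $\|w\|\le2N+1$. So $w_0$ is a sum of at most $m:=N+2n^2(2N+1)$ points of $\Gamma(D)$, and we can add zeros to have exactly $m$.

By Steps 2 and 3, there is a unit vector $e_\varepsilon$ such that the segment $[-e_\varepsilon/\varepsilon,e_\varepsilon/\varepsilon]$ lies within distance $m\varepsilon$ of the $m$-fold sum of $\Sigma$. Take for $e$ a cluster point of $e_\varepsilon$ as $\varepsilon\downarrow0$. ∎

The line in Lemma 2.2 need not pass through the origin. The following fact will allow us to move it there.

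**Lemma 2.3** *Let $\psi$ be continuous on an open ball in a Euclidean space $Y$. Let $K\subset Y\times\mathbb R$ be a closed set with $K+K\subset K$ and $J(\psi)\cup J(-\psi)\subset K$. Then $-J(\psi)\subset K$.*

*Proof.* Set $P:=J(\psi)\cup J(-\psi)$. Suppose that $\langle p,u\rangle+\gamma a\le0$ for all $(p,a)\in P$. We show that equality holds.

Let $\varphi=\pm\psi$, fix a point $y$ of the ball, and put $\chi(s):=\varphi(y+su)$. By Lemma 1.2(ii) with $L=u^\perp$, every $b\in\partial\chi(s)$ satisfies $b+\gamma\chi(s)\le0$. Hence all Fréchet subgradients of $s\mapsto e^{\gamma s}\chi(s)$ are nonpositive. A continuous function of one variable with this property is nonincreasing [4, Section 3.4]. This applies to both signs, so $e^{\gamma s}\chi(s)$ is constant. Therefore $\langle p,u\rangle=\chi'(0)=-\gamma\varphi(y)$ for every $p\in\partial\varphi(y)$, as claimed.

It follows that the convex cone generated by $P$ is a subspace. Given $v\in P$, write $-v=\sum_l\lambda_lv_l$, a finite sum with $\lambda_l\ge0$ and $v_l\in P$. By Dirichlet's approximation theorem, for any $\varepsilon>0$ there are integers $n\ge2$ and $n_l\ge0$ with $|n\lambda_l-n_l|<\varepsilon$. The point $(n-1)v+\sum_ln_lv_l$ belongs to $K$ and is within $\varepsilon\sum_l|v_l|$ of $-v$. ∎

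We now produce thin points. The second assertion below expresses the role of the continuity of $f$: a valley made by one block of the series must be filled by the next block.

**Proposition 2.2** *If $L$ is not regular, then there is a $v\in\Sigma_L$ such that $-v\in K_M$ for every regular subspace $M\supset L$.*

*Proof.* Put $Y:=L^\perp$.

*Step 1. Construction of $v$.*

Since $L$ is not regular, there are a compact set $C\subset U$, a number $c>0$ and, for most $j$, points $x_j,x_j'\in C$ such that
$$
x_j'-x_j\in Y,\qquad E_j(x_j)-E_j(x_j')\le-c,\qquad\lim_j|x_j-x_j'|=0 .
$$
(Take a closest pair satisfying the first two conditions.) Let $x_\infty:=\lim_jx_j$. Choose $r\in(0,1)$ with $\overline B_{2r}(x_\infty)\subset U$, and let $\beta>0$ bound all $|E_j|$ on this ball. Put $Q:=\{y\in Y\mid|y|\le r\}$ and $\kappa:=16\beta/r^2$.

For most $(h,j,k)$, the function
$$
\Theta(y,z):=g_{hj}(x_j+y)+g_{jk}(x_j+z)+\kappa|y|^2+h|y-z|^{1/2}
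$$
is defined on $Q\times Q$. Let $(\hat y,\hat z)$ be a minimum point. Limits without a subscript below are taken over $(h,j,k)$. We have
$$
\Theta(0,x_j'-x_j)\le-c-E_h(x_j)+E_k(x_j')+h|x_j-x_j'|^{1/2}.
$$
Pass to the limit in $k$, then in $j$ using the continuity of $E_h$, and then in $h$. This gives $\lim\Theta(\hat y,\hat z)\le-c$. Consequently, for most triples,
$$
|\hat y|<r/2,\qquad|\hat y-\hat z|<(4\beta/h)^2<r/4 .
$$

Put $\xi:=x_j+\hat y$, $\zeta:=x_j+\hat z$ and
$$
\Psi(w):=g_{hj}(\xi+w)+g_{jk}(\zeta+w)\qquad(w\in Y,\ |w|\le r/4).
$$
By (2.1) and Lemma 1.2(i), applied on the open ball, $J(\Psi)\subset\operatorname{cl}(A_{hk}+L)$. Comparing $(\hat y,\hat z)$ with $(\hat y+w,\hat z+w)$ gives
$$
\Psi(w)\ge\Psi(0)-2\kappa\langle\hat y,w\rangle-\kappa|w|^2. \tag{2.8}
$$
Define $p:=\lim(-2\kappa\hat y)$, $a:=\lim\Psi(0)$ and $v:=(p,a)$. Note that $a\le-c$.

*Step 2. $v\in\Sigma_L$.*

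Let $\eta\in(0,1)$. For $0<t\le r/4$, put
$$
G(w):=\frac{\Psi(tw)-\Psi(0)}t-\langle p,w\rangle\qquad(|w|\le1).
$$
By (2.8), $G\ge-|p+2\kappa\hat y|-\kappa t$. Hence there is a $t_0\in(0,r/4]$ such that, for most triples and all $t\le t_0$, condition (T1) holds and
$$
|\Psi(tw)-a|\le|\Psi(0)-a|+t(|p|+1/\eta)\le\min\{\eta,c/2\}\quad\text{whenever }G(w)\le1/\eta. \tag{2.9}
$$
Since $q\in\partial G(w)$ implies $p+q\in\partial\Psi(tw)$, condition (T3) holds for $A_{hk}+L$. It remains to choose $t\le t_0$ so that (T2) holds.

*Case 1: $\hat y=\hat z$ for most triples.* Take $t:=t_0$. Here $\Psi(w)=(E_k-E_h)(\xi+w)$. By the bounded convergence theorem and the continuity of $E_h$,
$$
\lim\int_{|w|\le r/4}|\Psi|\le\lim\int_Q\big(|E_k(x_j+y)|+|E_h(x_j+y)|\big)\,dy=\lim_h\int_Q|E_h(x_\infty+y)|\,dy=0 .
$$
By (2.9), $|\Psi(tw)|\ge c/2$ whenever $G(w)\le1/\eta$. So (T2) holds for most triples.

*Case 2: $\ell:=|\hat y-\hat z|>0$ for most triples.* Take $t:=\ell/4$, which is at most $t_0$ for most triples. Put $u:=(\hat y-\hat z)/\ell$. Let $w,w'$ be points of the closed unit ball of $Y$ with $w-w'=\tau u$, so that $|\tau|\le2$.

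Compare $(\hat y,\hat z)$ with $(\hat y+tw,\hat z+tw')$ and with $(\hat y+tw',\hat z+tw)$, and add the two inequalities. Since $\sqrt{1+s}+\sqrt{1-s}\le2-s^2/4$, we obtain
$$
\Psi(tw)+\Psi(tw')-2\Psi(0)\ge h\sqrt\ell\,\tau^2/64-4\kappa rt .
$$
Dividing by $t$ and using $\ell\le1$ gives
$$
G(w)+G(w')\ge h\tau^2/16-4\kappa r-2|p| .
$$
Thus, each line parallel to $u$ meets $\{G\le1/\eta\}$ in a set of diameter at most $4\big((2/\eta+4\kappa r+2|p|)/h\big)^{1/2}$. By Fubini's theorem, (T2) holds for most triples.

In both cases, choosing one suitable $j$ for each of most $h$ shows that $v$ is $\eta$-thin for $A_{hk}+L$ for most $(h,k)$.

*Step 3. $-v\in K_M$ for every regular $M\supset L$.*

Put $O:=\{w\in M^\perp\mid|w|<r/4\}$ and $x_0:=\lim\xi=\lim\zeta$. Let $\psi_1,\dots,\psi_4$ be the pointwise limits on $\operatorname{cl}O$ of
$$
E_j(\xi+\cdot),\qquad E_h(\xi+\cdot),\qquad E_k(\zeta+\cdot),\qquad E_j(\zeta+\cdot).
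$$
Since $M$ is regular, these limits are continuous and the convergence is uniform. Let $\psi$ be any one of them, considered on $O$. Then:

(∗) For any $\varepsilon>0$ and $I\in\mathcal U$, there are $n\in I$ and $x\in B_\varepsilon(x_0)$ with $x+\operatorname{cl}O\subset\overline B_{2r}(x_\infty)$ and $|E_n(x+\cdot)-\psi|<\varepsilon$ on $O$.

We claim that $J(\psi)\cup J(-\psi)\subset K_M$. Let $v'\in J(\varphi)$, where $\varphi=\pm\psi$, and let $\gamma>0$. By Lemma 1.2(iii), choose $\varepsilon>0$ such that $d(v',J(g))<\gamma$ for every continuous $g$ within $2\varepsilon$ of $\varphi$ on $O$.

By (2.4) and (2.5), most $i$ satisfy $\rho_i^M(0)<\gamma$ and $|E_i|<\varepsilon$ on $x_0+\operatorname{cl}O$. Fix such an $i$. By (∗), (2.5) and the continuity of $E_i$, there are $n>i$ and $x$ such that
$$
d(0,A_{in}+M)<\gamma,\qquad\rho_n^M(0)<\gamma,
$$
$$
|E_i(x+\cdot)|<\varepsilon\quad\text{and}\quad|E_n(x+\cdot)-\psi|<\varepsilon\quad\text{on }O .
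$$
For most $l$, we have $d(0,A_{nl}+M)<\gamma$ and, by (2.4), $|E_l(x+\cdot)|<\varepsilon$ on $O$. Then $g_{in}(x+\cdot)$ is within $2\varepsilon$ of $\psi$, and $g_{nl}(x+\cdot)$ is within $2\varepsilon$ of $-\psi$. By (2.1), one of the sets $A_{in}+M$ and $A_{nl}+M$ is within $\gamma$ of $v'$. The other is within $\gamma$ of $0$. Hence $\rho_i^M(v')\le2\gamma$, and the claim follows.

Put $\psi_0:=\psi_1-\psi_2+\psi_3-\psi_4$, which is the limit of $\Psi$ on $O$. By Lemmas 1.2(i) and 2.1(i), $J(\psi_0)\cup J(-\psi_0)\subset K_M$. By Lemma 2.3, $-J(\psi_0)\subset K_M$. Finally, $\psi_0(0)=a$, and (2.8) gives $\psi_0(w)\ge a+\langle p,w\rangle-\kappa|w|^2$. Hence $v\in J(\psi_0)+M$, and so $-v\in K_M$. ∎

**Theorem 2.1** *Under the assumptions of this section, for every subspace $L\subset\mathbb R^d$ there is a regular subspace $M\supset L$ such that $M\subset K_L$.*

*Proof.* We use downward induction on $\dim L$. If $L$ is regular, in particular if $L=\mathbb R^d$, take $M:=L$ and use (2.5).

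Otherwise, let $v=(p,a)$ be given by Proposition 2.2. By Proposition 2.1, Lemma 2.2 applies to the set $\{q\in L^\perp\mid(q,a)\in\Sigma_L\}$. The set $K_L$ contains $\Sigma_L$, is closed and is stable under addition. Hence there are $m\in\mathbb N$ and a unit vector $e\in L^\perp$ such that
$$
mv+L'\subset K_L,\qquad\text{where }L':=L+\mathbb Re .
$$
By induction, there is a regular $M\supset L'$ with $M\subset K_{L'}$. Lemma 2.1(ii) with $w=0$ gives $K_M\subset K_{L'}$. Since $-v\in K_M$, we obtain
$$
-2mv+M\subset K_M\subset K_{L'} .
$$
Lemma 2.1(ii) with $w=mv$ gives $2mv+K_{L'}\subset K_L$. Therefore $M\subset K_L$. ∎

## 3 Sum rules and optimality conditions

We begin with the finite-dimensional form of the main result.

**Theorem 3.1** *Let $U\subset\mathbb R^d$ be open and $f_n:U\to\mathbb R$ be continuous. Suppose that the partial sums of $\sum_nf_n$ are uniformly bounded on compact subsets of $U$ and converge pointwise to a continuous function $f$. Then, for every $v\in J(f)$,*
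$$
d\Big(v,\sum_{n=1}^NJ(f_n)\Big)\to0\quad\text{as }N\to\infty .
$$

*Proof.* We may assume that $v=(p,f(x))$ with $p\in\partial f(x)$. Fix a free ultrafilter. By Theorem 2.1, there is a regular subspace $M\subset K_{\{0\}}$. Let $O$ be a small ball around the origin in $M^\perp$. Then $v\in J(f(x+\cdot)|_O)+M$.

By (2.4), $g_{0j}=F_j$ converges to $f$ uniformly on $x+O$ along the ultrafilter. Lemma 1.2(iii) and (2.1) give $\rho_0^M(v)=0$. Lemma 2.1(ii) with $w=0$ then gives $\rho_0^{\{0\}}(v)=0$. Thus, $d(v,A_{0N})$ tends to zero along every free ultrafilter, and hence in the usual sense. ∎

To pass to Banach spaces, we need a standard way of lifting subgradients from a finite-dimensional subspace; cf. [4, 7, 14].

**Lemma 3.1** *Let $Z$ be a finite-dimensional subspace of a Banach space $X$, and let $g$ be lower semicontinuous near $x\in X$ and finite at $x$. Let $q\in Z^*$ be a Fréchet subgradient of $g(x+\cdot)|_Z$ at $0$, and let $\varepsilon>0$. Then there are $x'\in B_\varepsilon(x)$ and $x^*\in\partial^Cg(x')$ with $|g(x')-g(x)|<\varepsilon$ and $\|x^*|_Z-q\|<\varepsilon$. If $X$ is Asplund, $\partial^C$ can be replaced by $\partial$.*

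*Proof.* Extend $q$ to $X$, and put $\varphi(y):=g(y)-\langle q,y-x\rangle+\frac\varepsilon2\|y-x\|$. Take a closed ball $B$ around $x$ on which $\varphi$ is lower semicontinuous and bounded below, and such that $x$ is the only minimum point of $\varphi$ on $B\cap(x+Z)$. Put $\varphi_k:=\varphi+k\,d(\cdot,x+Z)$. The Ekeland principle gives $y_k\in B$ with $\varphi_k(y_k)\le\varphi(x)$ that minimises $\varphi_k+\|\cdot-y_k\|/k$ on $B$.

Since $d(y_k,x+Z)\to0$, the sequence $(y_k)$ is relatively compact. Each cluster point minimises $\varphi$ on $B\cap(x+Z)$. Hence $y_k\to x$ and $g(y_k)\to g(x)$. For large $k$, apply Lemma 1.1(ii) at $y_k$ with $g_1=g$. The restriction to $Z$ of any subgradient of the remaining convex part is within $\varepsilon/2+1/k$ of $-q$, and the assertion follows. ∎

In the next theorem, $\mathcal S$ is one of two families, each directed by inclusion:

- all finite subsets of an arbitrary index set $T$, as in [9];
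- the sets $\{1,\dots,N\}$, with $T=\mathbb N$, which allows conditional convergence.

**Theorem 3.2** *Let $X$ be a Banach space, $\bar x\in X$, $\delta>0$, and let $T_0\subset T$ be finite (possibly empty). Suppose that, on $B_\delta(\bar x)$:*

(a) *the functions $f_t$ $(t\in T_0)$ are lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$ and finite at $\bar x$, and the other $f_t$ are real-valued and continuous;*

(b) *the sums $\sum_{t\in S\setminus T_0}f_t$ converge pointwise along $\mathcal S$ to a real-valued continuous function;*

(c) *these sums are uniformly bounded.*

*Let $f:=\sum_{t\in T}f_t$ and $x^*\in\partial f(\bar x)$. Let $\varepsilon>0$, and let $V$ be a weak\* neighbourhood of $0$ in $X^*$. Then there is an $S_0\in\mathcal S$ such that, for **every** $S\in\mathcal S$ containing $S_0$, there are points $x_t\in B_\varepsilon(\bar x)$ $(t\in S)$ with*
$$
\Big|\sum_{t\in S}\big(f_t(x_t)-f_t(\bar x)\big)\Big|<\varepsilon, \tag{3.1}
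$$
$$
x^*\in\sum_{t\in S}\partial^Cf_t(x_t)+V. \tag{3.2}
$$
*If $X$ is Asplund, $\partial^C$ can be replaced by $\partial$.*

*Proof.* Decreasing $\varepsilon$, we may assume that $\varepsilon\le\delta$ and that $V\supset\{z^*\in X^*\mid\|z^*|_Z\|<\varepsilon\}$ for some finite-dimensional subspace $Z$. Identify $Z$ and $Z^*$ with $\mathbb R^d$. On $U:=\{z\in Z\mid\|z\|<\varepsilon\}$, put $\varphi_t:=f_t(\bar x+\cdot)$ and $\varphi:=f(\bar x+\cdot)$. We show that, for every $v\in J(\varphi)$,
$$
d\Big(v,\sum_{t\in S}J(\varphi_t)\Big)\to0\quad\text{along }\mathcal S. \tag{3.3}
$$
Lemma 1.2(i) splits off the terms with $t\in T_0$, so we may assume that $T_0=\emptyset$. For series, (3.3) is Theorem 3.1.

For unordered sums, at most countably many terms are nonzero at each point. By continuity and the separability of $U$, all but countably many $\varphi_t$ vanish identically. These terms have $J(\varphi_t)=\{0\}$ and can be discarded. If finitely many terms remain, use Lemma 1.2(i). Otherwise, suppose that (3.3) fails. Then the distance in (3.3) stays away from zero along an increasing sequence of finite sets exhausting the remaining indices. Enumerate the indices so that these sets are initial segments. This contradicts Theorem 3.1.

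Now take $v:=(x^*|_Z,f(\bar x))\in J(\varphi)$. By (3.3) and the convergence of the sums at $\bar x$, for every sufficiently large $S$ there are $z_t\in U$ and $q_t\in\partial\varphi_t(z_t)$ with
$$
\Big\|x^*|_Z-\sum_{t\in S}q_t\Big\|<\varepsilon,\qquad\Big|\sum_{t\in S}\big(\varphi_t(z_t)-f_t(\bar x)\big)\Big|<\varepsilon .
$$
Apply Lemma 3.1 to each $f_t$ at $\bar x+z_t$, with a tolerance small enough to preserve these inequalities and to stay in $B_\varepsilon(\bar x)$. ∎

**Corollary 3.1 (Multiplier rule)** *Under assumptions (a)–(c), if $\bar x$ is a local minimum of $f$, then the conclusions of Theorem 3.2 hold with $x^*=0$.*

**Corollary 3.2 (Pointwise convergence suffices for smooth sums)** *Let $X$ be a Banach space. Suppose that all $f_t$ are real-valued and continuous on $B_\delta(\bar x)$, and that their sums converge there pointwise along $\mathcal S$ to a $C^1$ function $f$. Then the conclusions of Theorem 3.2 hold with $x^*=f'(\bar x)$.*

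*Proof.* We keep the notation of the last proof. It suffices to verify (3.3) for $v=(\nabla\varphi(0),\varphi(0))$. The partial sums are continuous and bounded at each point. By Baire's theorem, every neighbourhood of $0$ in $U$ contains an open ball on which they are uniformly bounded. Applying the preceding argument on this ball gives (3.3) for $(\nabla\varphi(z),\varphi(z))$, where $z$ is its centre. These points approach $v$, and the set of points satisfying (3.3) is closed. ∎

**Remark 3.1**

(i) If $\dim X<\infty$, one can take $V=\varepsilon\mathbb B^*$. In general, one cannot. In $\ell_2$, the functions $F_N:=\langle e_N,\cdot\rangle$ are the partial sums of a series of linear functionals. They converge to zero pointwise and are uniformly bounded on the unit ball, but their gradients have norm one.

(ii) The set $T_0$ accommodates finitely many closed constraints, through their indicator functions.

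(iii) No uniform convergence of the terms $f_t$ to zero is required, either from above or from below.

## 4 Examples

All three examples are in $\mathbb R^2$, with coordinates $(s,y)$. The series converge absolutely at each point, so they fit both settings of Theorem 3.2. In the first two, the Fréchet sum rule fails for every finite set of indices and every choice of points.

**Example 4.1 (The sum must be continuous)** Let $U:=\mathbb R\times(-1,1)$. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$
\phi(\tau,y):=(4-y)\chi(\tau)-5\chi(\tau-1)+(1+y)\chi(\tau-2),
$$
which vanishes for $\tau\notin(0,3)$. Define $f_n(s,y):=\phi(-1/s-n,y)$ for $s<0$, and $f_n(s,y):=0$ for $s\ge0$. These functions are $C^\infty$ and uniformly bounded on $U$, and at most three of them are nonzero at each point.

Telescoping shows that their sum $f$ equals $3-2y$ for $-1/3\le s<0$, and $0$ for $s\ge0$. Hence $f$ is lower semicontinuous, and $(-1,0)\in\partial f(0,0)$.

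We have $\partial_y\phi=-1$ for $\tau\in[1,2]$. For other $\tau$, we have $\partial_\tau\phi\ge0$ and $\partial_y\phi\le0$. So all gradients of all $f_n$ lie in the set
$$
\{(p,q)\mid p\ge0,\ q\le0\}\cup\{(p,q)\mid q\le-1\}.
$$
This set is stable under addition, and its distance from $(-1,0)$ is $1$.

**Example 4.2 (The partial sums must be bounded)** Let $U$ be as above and $w_0:=1$. For $j=1,2,\dots$, choose first $H_j\ge1$ and then $w_j\in(0,w_{j-1}/4]$ so that
$$
\min\Big\{\frac{H_j}2,\frac{2^{-j}}{w_j}\Big\}\ge1+9\sum_{i<j}\frac{H_i}{w_i},\qquad\frac{2H_{j-1}w_j}{w_{j-1}}\le2^{-j}\quad(j\ge2). \tag{4.1}
$$
Let $C_1:=\{0\}$ and $C_j:=\{\pm w_1\pm\dots\pm w_{j-1}\}$. With $\sigma:=s/(y+2)$, put
$$
\tau_j(\sigma):=\max\{0,1-d(\sigma,C_j)/w_j\},\qquad\phi_j(s,y):=(y+2)\tau_j(\sigma).
$$
The function $\phi_j$ is piecewise affine and consists of disjoint tents. Their tops lie on the lines $\sigma\in C_j$, and their feet on the lines $\sigma\in C_{j+1}$. On the sloping parts, $|\partial_s\phi_j|=1/w_j$ and $|\nabla\phi_j|\le3/w_j$. Define
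$$
f_1:=-H_1\phi_1,\qquad f_{j+1}:=(H_j+2^{-j})\phi_j-H_{j+1}\phi_{j+1}.
$$

If $\tau_k(\sigma)>0$ and $j<k$, then $d(\sigma,C_{j+1})\le2w_{j+1}$, so $H_j\tau_j(\sigma)\le2^{-j}$. Thus, at each point, this estimate holds for all $j$ with at most one exception. The series therefore converges absolutely, and its sum is the continuous function
$$
f=(y+2)\tau(\sigma),\qquad\tau:=\sum_j2^{-j}\tau_j .
$$
We have $\tau\ge0$, $\tau(0)\ge1/2$, and $\tau=0$ on $[1/3,\infty)$. Hence $\tau(\sigma)+\sigma/4$ attains its minimum $\mu\in(0,1/12]$ over $[0,1]$ at an interior point $\bar\sigma$. Near $\bar x:=(2\bar\sigma,0)$, we have $f\ge\mu(y+2)-s/4$, with equality at $\bar x$. So $x^*:=(-1/4,\mu)\in\partial f(\bar x)$, and $1/4\le|x^*|\le1/3$.

We show that every finite sum of Fréchet subgradients of distinct terms is either zero or of norm at least $1$. Such sums cannot approximate $x^*$.

On the lines $\sigma\in C_j\cup C_{j+2}$, the function $f_{j+1}$ has concave kinks and no subgradients. Near the lines $\sigma\in C_{j+1}$, both of its summands are convex. Elsewhere, both are locally affine. So each subgradient of $f_{j+1}$ has the form $b_j+a_{j+1}$, where $b_j$ and $a_{j+1}$ are subgradients of the two summands at the same point. Denote a subgradient of $f_1$ by $a_1$. These vectors have the following properties.

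- The first coordinate of $a_j$ is at most $H_j/w_j$ in absolute value, and $|a_j|+|b_j|\le9H_j/w_j$.
- Either $a_j=0$ or $|a_j|\ge H_j/2$. The second alternative holds on each line $\sigma=c\in C_j$, because there $\langle a_j,(c,1)\rangle=-H_j$.
- If $a_{j+1}=0$, then $b_j$ is zero or has first coordinate $\pm(H_j+2^{-j})/w_j$.

Write the finite sum as $\sum_j(a_j+b_j)$, with absent vectors set to zero. If not all the vectors vanish, let $j$ be the largest index with $(a_j,b_j)\ne(0,0)$. The three properties give $|a_j+b_j|\ge\min\{H_j/2,2^{-j}/w_j\}$. By (4.1), the whole sum has norm at least $1$.

**Example 4.3 (The points must be decoupled)** We construct $C^\infty$ functions $F_N$ on $U:=(-1/2,1/2)^2$ such that
$$
\sum_{N=1}^\infty|F_N(x)|\le6\quad\text{and}\quad|\nabla F_N(x)|\ge\frac1{20}\qquad(x\in U,\ N\ge1). \tag{4.2}
$$
Put $F_0:=0$ and $f_n:=F_n-F_{n-1}$. These terms satisfy all the assumptions of Theorem 3.2, and their sum is $f=0$. Nevertheless, $\sum_{n\le N}\nabla f_n(x)$ is never small. Moreover, following the gradient flow shows that $\inf_{B_r(x)}F_N\le F_N(x)-r/20$ whenever $B_r(x)\subset U$. Hence (1.1) fails, and the collection is not uniformly lower semicontinuous on any ball.

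*The building block.* Let $\delta\in(0,1/4)$. We first construct $G\in C^\infty(\mathbb R^2)$ such that:

- $G=s$ outside $(-1,1)^2$, and $|G|\le1$ on $[-1,1]^2$;
- $G=s\mp1/2$ when $\pm s\in[\delta,1-\delta]$ and $|y|\le1-\delta$;
- $|\nabla G|\ge1/20$ everywhere.

Let $\theta$ be a smooth function vanishing outside $(0,1)$, equal to $1$ on $[\delta,1-\delta]$, and monotone on each of the two remaining intervals. Put $m(s):=1+|\theta'(s)|+|\theta'(-s)|$. There is a smooth function $u$ with $u(s)=s$ for $|s|\ge1$, $u(s)=s-1/2$ on $[\delta,1-\delta]$, and $u'\ge m/10$. Indeed, on each of $[-1,\delta]$ and $[1-\delta,1]$, the required increase $1/2+\delta$ exceeds the integral of $m/10$.

Put $I:=[-1+\delta/2,1-\delta/2]$. Let $\chi_\pm$ be increasing diffeomorphisms of $\mathbb R$ that equal the identity outside $I$ and map $\pm[1/4,1/2]$ onto $[-1+\delta,1-\delta]$. The formula
$$
y=\xi+\theta(s)(\chi_+(\xi)-\xi)+\theta(-s)(\chi_-(\xi)-\xi)
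$$
defines smooth coordinates $(s,\xi)$ on the plane. Take smooth functions $\zeta_\pm\ge0$ that vanish outside $(-1,1)$, equal $1$ on $\pm[1/4,1/2]$, and satisfy $\zeta_++\zeta_-\le1$, with equality on $I$. Set
$$
G:=s+\zeta_+(\xi)\big(u(s)-s\big)+\zeta_-(\xi)\big(-u(-s)-s\big).
$$
The first two properties are immediate. For the third, consider a curve $\xi=\text{const}$ parametrised by $s$. If $\xi\in I$, its speed is at most $2m$, and $G$ increases along it at a rate of at least $m/10$. If $\xi\notin I$, its speed is $1$ and the rate is at least $1/10$.

*Iteration.* Call $[-1,1]^2$ the square of generation $0$, and start with the function $s$. On a square with centre $c=(c_1,c_2)$ and half-side $\varrho$ where the current function equals $s-c_1$, replace it by $\varrho\,G((x-c)/\varrho)$. This produces four squares of the next generation, of half-side $(1/2-\delta)\varrho$, on each of which the function again has that form.

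After $N$ rounds, we obtain a smooth function $P_N$ with $|\nabla P_N|\ge1/20$ and with $|P_N|\le2^{-k}$ on the squares of generation $k\le N$. Choose $\delta=\delta_N$ so small that, for $1\le k\le N$, the squares of generation $k$ cover all points of $[-1,1]^2$ whose coordinates are both at distance at least $4^{-N}/2$ from $2^{1-k}\mathbb Z$. Define
$$
F_N(x):=P_N\big(x-4^{-N}(1,1)\big).
$$

Fix $x\in U$. Let $k(N)$ be the first generation $k\le N$ whose squares miss $x-4^{-N}(1,1)$, and put $k(N):=N+1$ if there is none. Then $|F_N(x)|\le2^{1-k(N)}$. If $k(N)=k\le N$, one coordinate of $x$ belongs to
$$
2^{1-k}\mathbb Z+\big(\tfrac12\,4^{-N},\tfrac32\,4^{-N}\big).
$$
For fixed $k$, these sets are disjoint for distinct $N\ge k$. Hence $k(\cdot)$ takes each value at most three times, and (4.2) follows.

## 5 Conclusions

For sums of continuous functions, bounded pointwise convergence to a continuous limit is enough for fuzzy subdifferential calculus. The error is small in norm in finite dimensions and in the weak\* topology in general, and the rules hold for all sufficiently large partial sums. Neither boundedness nor the continuity of the limit can be omitted from the Fréchet rule, although boundedness is unnecessary when the limit is $C^1$.

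In this setting, decoupling has a role that it does not have for finite smooth sums. The narrow valleys that destroy inf-stability also supply whole lines of sums of subgradients. When the terms are differentiated at different points, these lines correct the error in the directions in which the convergence fails to be uniform.

## References

1. Acerbi, E., Fusco, N.: Semicontinuity problems in the calculus of variations. Arch. Rational Mech. Anal. 86, 125–145 (1984)
2. Banakh, T., Jabłońska, E., Jabłoński, W.: The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. Topol. Methods Nonlinear Anal. 54, 247–256 (2019). arXiv:1805.01997
3. Borwein, J.M., Ioffe, A.D.: Proximal analysis in smooth spaces. Set-Valued Anal. 4, 1–24 (1996)
4. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
5. Buczolich, Z.: Solution to the gradient problem of C.E. Weil. Rev. Mat. Iberoam. 21, 889–910 (2005). An earlier planar construction with constrained gradients, to be compared with Example 4.3
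6. Correa, R., Hantoute, A., Pérez-Aros, P.: Subdifferential calculus rules for possibly nonconvex integral functions. SIAM J. Control Optim. 58, 462–484 (2020). arXiv:1803.05521
7. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. 30, 51–56 (1989)
8. Fabian, M., Kruger, A.Y., Mehlitz, P.: Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited. J. Math. Anal. Appl. 532, 127985 (2024)
9. Hantoute, A., Kruger, A.Y., López, M.A.: Optimality conditions and subdifferential calculus for infinite sums of functions. arXiv:2409.00573
10. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217
11. Ioffe, A.D.: Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps. Nonlinear Anal. 8, 517–539 (1984)
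12. Ishii, H., Lions, P.-L.: Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. J. Differential Equations 83, 26–78 (1990)
13. Kadets, M.I., Kadets, V.M.: Series in Banach Spaces: Conditional and Unconditional Convergence. Birkhäuser, Basel (1997)
14. Lassonde, M.: First-order rules for nonsmooth constrained optimization. Nonlinear Anal. 44, 1031–1056 (2001)
15. Ledyaev, Yu.S., Treiman, J.S.: Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. Russian Math. Surveys 67, 345–373 (2012)
16. Mordukhovich, B.S., Pérez-Aros, P.: Generalized sequential differential calculus for expected-integral functionals. arXiv:2009.12492
17. Rockafellar, R.T.: Directionally Lipschitzian functions and subdifferential calculus. Proc. London Math. Soc. 39, 331–355 (1979)
18. Vallée, C., Zălinescu, C.: Series of convex functions: subdifferential, conjugate and applications to entropy minimization. arXiv:1506.01216
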